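# Sharp lower bounds on the order of ground-state phase transitions in spectral linear statistics of Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-$N$ rate function $\Psi(A)$ of the sum $A=N^{-1}\sum_i f(x_i)$ over the rescaled eigenvalues of a Gaussian $\beta$-ensemble. We assume that $f$ is continuous, grows more slowly than $x^2$, and is analytic near the edges of the semicircle, and that its chord slope $[f(x)-f(x')]/(x-x')$ is square integrable over the spectrum. In the bulk $f$ may be nowhere differentiable. We prove that the order $p$ with which $\Psi$ leaves its analytic single-interval branch at the mean equals the integrability exponent of the chord slope. If $f$ is Hölder continuous with exponent $0<m<1$ and has bounded variation, then $p\ge 1+1/(1-m)$. This is the order that Valov, Meerson and Sasorov predicted for $f=|x|^m$. We show that it is the exact minimum over the class, attained by a devil's staircase but not by $|x|^m$. Without bounded variation the minimum is $1/(1-m)$ for $m>1/2$. For monotone $f$ the order solves a multifractal equation, and the two sides of the mean can have different orders only if $p\ge4$. This threshold is also sharp.

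## I. Introduction and formalism

The eigenvalues of a random matrix repel each other, so a sum over the spectrum fluctuates much less than a sum of independent terms. Its typical fluctuations are governed by a quadratic form in the summand [1, 2]. Its large deviations are governed by a Coulomb gas, which has to rearrange itself to produce the prescribed value. A change in the support of the gas shows up as a singularity of the rate function, that is, as a phase transition.

The order of such transitions is known in several settings. Hard walls generically give third order [3, 4], and polynomial external fields were analyzed in Ref. [5]. Soft power-law walls crossing the spectral edge give a continuously varying order [6]. Truncated linear statistics give infinite order [7, 8].

The closest work to ours is that of Valov, Meerson and Sasorov [9]. They found that for $\sum_i|x_i|^m$ with $0<m\le1$ a spectral gap opens as soon as the sum exceeds its mean, so that the transition sits at the ground state. A non-rigorous argument led them to the order $1+1/(1-m)$, and they suggested that other statistics should behave similarly. Their single-interval solution was later extended to Riesz gases, without the splitting transition [10]. These results rely on explicit solutions, and we are not aware of one that gives the order for a class of rough statistics.

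Here we ask how low the order of a ground-state transition can be, given only the regularity of the statistic. The rescaled eigenvalues have a joint density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\,\exp\Big(-\frac{\beta N}{2}\sum_i x_i^2\Big),\qquad \beta>0,$$

and we consider $A=N^{-1}\sum_i f(x_i)$. The energy of a probability measure $\mu$ is

$$\mathcal E[\mu]=\frac12\int x^2\,d\mu-\frac12\iint\ln|x-x'|\,d\mu(x)\,d\mu(x').\tag{1}$$

It is minimized by the semicircle $\rho_W=\pi^{-1}\sqrt{2-x^2}\,dx$ on $I=[-\sqrt2,\sqrt2]$. We write $\bar A=\int f\,d\rho_W$ and introduce the chord slope

$$S_f(x,x')=\frac{f(x)-f(x')}{x-x'}.$$

We call $f:\mathbb R\to\mathbb R$ *admissible* if it satisfies three conditions.

- **(H1)** $f$ is continuous, is not constant on $I$, and is $o(x^2)$ at infinity.
- **(H2)** $f$ is real analytic near $\pm\sqrt2$.
- **(H3)** $S_f\in L^2(I^2)$.

Condition (H3) says that the classical expression for the limiting variance [2] is finite.

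The empirical measure obeys a large deviation principle with speed $\beta N^2$ and the good, convex rate function $\mathcal E[\mu]-\mathcal E[\rho_W]$ [11]. Its second moment is gamma distributed, hence exponentially tight, and $\int f\,d\mu$ is continuous on sets of bounded second moment. By contraction, $A$ obeys a large deviation principle with the same speed and the good, convex rate function

$$\Psi(A)=\inf\Big\{\mathcal E[\mu]-\mathcal E[\rho_W]:\int f\,d\mu=A\Big\}.\tag{2}$$

If one solves this problem on a single interval with soft edges and ignores the non-negativity of $\mu$, one obtains a function $\Psi_1\le\Psi$ that is analytic at $\bar A$. We construct it in Sec. II. As in Ref. [9], the order of the transition is the order of contact between $\Psi$ and $\Psi_1$. For small $\delta>0$ let

$$\Delta_\pm(\delta)=\Psi(\bar A\pm\delta)-\Psi_1(\bar A\pm\delta),\qquad p_\pm=\sup\{q:\Delta_\pm(\delta)=O(\delta^q)\},\tag{3}$$

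and put $\Delta=\max(\Delta_+,\Delta_-)$ and $p=\min(p_+,p_-)$. If $p$ is finite and not an integer, Taylor's theorem shows that $\Psi$ is not of class $C^k$ near $\bar A$ for any integer $k>p$.

Our first result determines $p$ from the area occupied by the steep chords,

$$n(t)=\operatorname{area}\{(x,x')\in I^2:|S_f(x,x')|>t\}.$$

The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

**Theorem 1.** *For every admissible $f$,*

$$p=\sup\Big\{q:\iint_{I^2}|S_f|^q\,dx\,dx'<\infty\Big\}.\tag{4}$$

*More precisely, for every $q>2$, as $\delta\to0$ and $t\to\infty$,*

$$\Delta=O(\delta^q)\iff n=O(t^{-q}),\qquad\quad \Delta\asymp\delta^q\iff n\asymp t^{-q}.\tag{5}$$

Thus the second moment of the chord slope controls the variance, and its first divergent moment gives the order of the transition. This leads to sharp lower bounds on $p$.

**Theorem 2.** *Let $f$ be admissible and Hölder continuous on $I$ with exponent $m$.*

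*(a) If $0<m<1$ and $f$ has bounded variation on $I$, then $\Delta=O(\delta^{1+1/(1-m)})$, so that*

$$p\ge1+\frac1{1-m}.\tag{6}$$

*For each such $m$ there is a devil's staircase in this class with $\Delta_+=\Delta_-\asymp\delta^{1+1/(1-m)}$.*

*(b) If $1/2<m<1$, then $\Delta=O(\delta^{1/(1-m)})$. A cut-off Weierstrass function in this class has $\Delta\asymp\delta^{1/(1-m)}$.*

*(c) If $m=1$, then $\Delta\le e^{-c/\delta}$ for some $c>0$ and all small $\delta$. For $f=|x|$ one also has $\Delta_+\ge e^{-C/\delta}$ for some $C$.*

The function $|x|^m$ belongs to class (a), but Eq. (4) assigns it the higher order $2/(1-m)$. For $m<1$ the formula of Ref. [9] is therefore not the order of $|x|^m$ itself. It is the lowest order that a statistic of the same regularity can have.

The transition of $|x|^m$ is one-sided: $\Psi=\Psi_1$ just below the mean. Our last result shows that a monotone statistic can behave in this way only if its transition is weak.

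**Theorem 3.** *If $f$ is admissible and monotone on $I$, and $p<4$, then $p_+=p_-$. For every $q\in[4,\infty)$, the monotone statistic $f=\max(x,0)^{1-2/q}$ has $\Delta_-=0$ and $\Delta_+\asymp\delta^q$ for small $\delta$.*

We never compute the optimal density. In Sec. II we express the cost of non-negativity as a squared distance to the set of probability measures. In Sec. III we bound this distance from both sides and prove Theorem 1. Section IV contains Theorem 2 and the examples, and Sec. V proves Theorem 3. We discuss the results in Sec. VI. Throughout, $c$ and $C$ are positive constants that may depend on $f$ and on fixed exponents.

## II. Single-interval solution

Introduce a Lagrange multiplier $\Lambda$, the potential $V=x^2/2-\Lambda f$, and the energy $\mathcal E_\Lambda[\mu]=\mathcal E[\mu]-\Lambda\int f\,d\mu$. By convex duality,

$$\Psi(A)=\sup_\Lambda\,[\Lambda A-F(\Lambda)],\qquad F(\Lambda)=\mathcal E[\rho_W]-\min_\mu\mathcal E_\Lambda[\mu].\tag{7}$$

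The Chebyshev method of this section is standard for smooth potentials [2, 4, 12]. We give the details because our single-interval solution is in general only a distribution.

### A. Chebyshev expansion

Let $J=[a,b]=[x_0-r,x_0+r]$ be close to $I$, and write $x=x_0+r\cos\theta$. Let $\langle\cdot\rangle$ be the average with respect to the arcsine measure $d\alpha=d\theta/\pi$, $0\le\theta\le\pi$. A continuous function $g$ on $J$ has a cosine series $\sum_{k\ge0}g_k\cos k\theta$. Douglas's formula for the Dirichlet integral, applied to even functions of $\theta$, gives

$$(g,h)\equiv\sum_{k\ge1}kg_kh_k=\iint S_gS_h\,d\omega,\qquad d\omega=[r^2-(x-x_0)(x'-x_0)]\,d\alpha(x)\,d\alpha(x').\tag{8}$$

We set $\|g\|^2=(g,g)$. Conditions (H2) and (H3) give $\|f\|<\infty$.

The map $z=x_0+\frac r2(\zeta+\zeta^{-1})$ sends the punctured unit disc onto $\mathbb C\setminus J$. Put $\hat g(\zeta)=\sum_{k\ge0}g_k\zeta^k$, so that $\operatorname{Re}\hat g$ is the bounded harmonic extension of $g$ off $J$. Summing a geometric series gives

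$$\hat g(\zeta)=\frac r2(\zeta^{-1}-\zeta)\Big\langle\frac{g(\cdot)}{z-\cdot}\Big\rangle=g(z)-\frac r2(\zeta^{-1}-\zeta)\,\langle S_g(z,\cdot)\rangle.\tag{9}$$

The second form holds wherever $g(z)$ is defined.

Let $O$ be the union of two small complex discs centered at $\pm\sqrt2$. By (H2), $S_f(z,x)$ is holomorphic in $z\in O$, uniformly bounded for real $x$ near $I$, and jointly holomorphic on $O\times O$. Consequently each $f_k$, as well as $\|f\|^2$ and $\langle S_f(z,\cdot)\rangle$, is analytic in $x_0$, $r$ and $z\in O$.

To see this, cut each integral over $J$ at fixed interior points $a_1,b_1\in O$, one near each edge. On $[a_1,b_1]$ only the weights depend on $x_0$ and $r$, and they do so analytically. On $[b_1,b]$ the substitution $x=b-(b-b_1)s$ produces an integral over $0<s<1$ of $s^{-1/2}$ times a bounded holomorphic function. The left end is treated in the same way.

### B. Soft edges

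We fix $J=J(\Lambda)$ by the soft-edge conditions

$$r\langle S_V(b,\cdot)\rangle=1,\qquad r\langle S_V(a,\cdot)\rangle=-1.\tag{10}$$

At $\Lambda=0$ they read $r(x_0\pm r/2)=\pm1$. The solution $J=I$ has a nonzero Jacobian, so $x_0$ and $r$ are analytic functions of small $\Lambda$. Define

$$T(\zeta)=1-\zeta\hat V'(\zeta)=1-x_0r\zeta-\tfrac12r^2\zeta^2+\Lambda\zeta\hat f'(\zeta).\tag{11}$$

The single-interval solution is the distribution $\varrho$ that acts on smooth functions $u$ on $J$ by

$$\varrho[u]=\lim_{s\uparrow1}\big\langle u\,\operatorname{Re}T(se^{i\theta})\big\rangle=u_0-\tfrac12(V,u).\tag{12}$$

At $\Lambda=0$ we have $T=1-\zeta^2$ and $\varrho=\rho_W$. The associated energy and free energy,

$$\mathcal E_1(\Lambda)=V_0-\tfrac12\ln\tfrac r2-\tfrac14\|V\|^2,\qquad F_1(\Lambda)=\mathcal E[\rho_W]-\mathcal E_1(\Lambda),$$

are analytic at $\Lambda=0$. For real $x\notin J$, where $\zeta$ is real, we also define the effective potential $W=V(x)+\ln|\zeta|-\hat V(\zeta)$.

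**Lemma 1.** *There is a compact interval $K$ in the interior of $I$ such that, for all small $\Lambda$:*

*(i) $f$ is analytic near the closure of $J\setminus K$, the function $T$ continues analytically across the corresponding closed arcs of the unit circle, and $\operatorname{Re}T\ge0$ on these arcs;*

*(ii) $W\ge0$ on $\mathbb R\setminus J$.*

*Proof.* We treat the right edge; the left one follows by reflection. Put $\zeta=e^{-\eta}$, so that $z=x_0+r\cosh\eta$. Equation (9) gives

$$W=r\sinh\eta\,\langle S_V(z,\cdot)\rangle-\eta,\qquad T=rV'(z)\sinh\eta-\frac{dW}{d\eta}.$$

Near $\eta=0$ the function $W$ is odd in $\eta$ and jointly analytic in $(\eta,\Lambda)$. By Eq. (10), $dW/d\eta$ vanishes at $\eta=0$. Hence $\eta^{-2}dW/d\eta$ is analytic and even in $\eta$.

At $\Lambda=0$ we have $W=\sinh\eta\cosh\eta-\eta$, so this quotient equals $2$ at $\eta=\Lambda=0$. It is therefore positive for real or imaginary $\eta$ with $|\eta|\le\eta_0$, for some fixed $\eta_0>0$ and all small $\Lambda$. Real $\eta\ge0$ gives $W\ge0$ near the edge. For imaginary $\eta$ the first term of $T$ is imaginary, and $\operatorname{Re}T=-dW/d\eta\ge0$. This proves (i).

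For $\eta\ge\eta_0$ we write

$$W=\tfrac12r(x+x_0)\sinh\eta-\eta-\Lambda[f(x)-\hat f(\zeta)].$$

The first two terms together are at least $cx^2$. The last is $O(\Lambda x^2)$, because $|\hat f(\zeta)|\le\max_J|f|$ for real $\zeta$. This proves (ii). ∎

### C. Cost of non-negativity

Let $D(\Lambda)=F_1(\Lambda)-F(\Lambda)$.

**Lemma 2.** *For small $\Lambda$,*

$$D(\Lambda)=\min_\mu\sum_{k\ge1}\frac1k\Big(M_k+\frac{kV_k}2\Big)^2,\qquad M_k=\int\cos k\theta\,d\mu,\tag{13}$$

*where $\mu$ runs over the probability measures on $J$.*

*Proof.* Let $\mu$ be a probability measure of finite energy on $\mathbb R$. Set $\zeta=e^{i\theta}$ on $J$ and $M_k=\int\operatorname{Re}\zeta^k\,d\mu$. We have

$$|x-x'|=\frac r2\,\frac{|\zeta-\zeta'|\,|1-\zeta\zeta'|}{|\zeta\zeta'|}\le\frac r2\,\frac{|1-\zeta\bar\zeta'|\,|1-\zeta\zeta'|}{|\zeta\zeta'|},$$

with equality on $J^2$. Expanding the logarithms gives

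$$-\iint\ln|x-x'|\,d\mu\,d\mu\ge-\ln\frac r2+2\int\ln|\zeta|\,d\mu+2\sum_{k\ge1}\frac{M_k^2}k.$$

The expansion is justified by Abel summation and the bounds $|1-w|/2\le|1-sw|\le2$ for $|w|\le1$, $0<s<1$. For measures on $J$ the same bounds give equality, even when both sides are infinite.

Now replace each unit charge at $x\notin J$ by the probability measure $(1+2\sum_{k\ge1}\zeta^k\cos k\theta)\,d\alpha$. This produces a probability measure $\mu'$ on $J$ with the same moments $M_k$, and

$$\int(V+\ln|\zeta|)\,d\mu=\int V\,d\mu'+\int_{\mathbb R\setminus J}W\,d\mu\ge V_0+\sum_{k\ge1}V_kM_k.$$

The series converges absolutely by the Cauchy–Schwarz inequality. Completing the square, we find

$$\mathcal E_\Lambda[\mu]\ge\mathcal E_1+\sum_{k\ge1}\frac1k\Big(M_k+\frac{kV_k}2\Big)^2,$$

with equality for measures on $J$. ∎

In particular, $F\le F_1$ and $F_1(0)=0$. Consider the trial measure $[1+\epsilon\Lambda(f-\bar A)]\rho_W$. It costs an energy $O(\epsilon^2\Lambda^2)$ and shifts $A$ by $\epsilon\Lambda\int(f-\bar A)^2d\rho_W$. For a small fixed $\epsilon>0$ this gives $F_1\ge F\ge\Lambda\bar A+c\Lambda^2$. Therefore $F_1'(0)=\bar A$ and $F_1''(0)>0$.

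We can now define the analytic branch near $\bar A$:

$$\Psi_1(A)=\Lambda_AA-F_1(\Lambda_A),\qquad F_1'(\Lambda_A)=A.\tag{14}$$

Here $\Lambda_A\sim(A-\bar A)/F_1''(0)$. For $f=|x|^m$ this is the single-interval rate function of Ref. [9], whose parameter $B$ equals $r^2$.

## III. Order of the phase transition

Fix a compact interval $K'$ in the interior of $I$ that contains $K$ in its own interior. Fix a smooth cutoff $0\le\chi\le1$, supported in the interior of $I$ and equal to $1$ near $K'$. By Lemma 1(i), $S_f$ is bounded on $I^2\setminus K^2$ and on $J^2\setminus K^2$, uniformly for small $\Lambda$.

### A. Upper bound on the cost

**Lemma 3.** *Let $\Theta\ge0$. If $-\varrho[u]\le\Theta\|u\|$ for every polynomial $u$ that is non-negative on $J$, then $D(\Lambda)\le\Theta^2$.*

*Proof.* Minimize the sum (13) truncated to $k\le k_0$, and let $M_k^*$ be the moments of a minimizer. Put

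$$u_k=\frac1k\Big(M_k^*+\frac{kV_k}2\Big),\qquad u=\sum_{k=1}^{k_0}u_k(\cos k\theta-M_k^*).$$

Mixing the minimizer with a point mass cannot lower the truncated sum, so $u\ge0$ on $J$. The truncated minimum equals $\|u\|^2$, and Eq. (12) gives $-\varrho[u]=\|u\|^2$. Hence the truncated minimum is at most $\Theta^2$. For a weak limit point of the minimizers as $k_0\to\infty$, every partial sum in Eq. (13) is then at most $\Theta^2$. ∎

For $0<\xi\le1$ define

$$R(\xi)=1+\inf\{t\ge0:n(t)\le\xi\}.$$

Apart from the added constant, this is the decreasing rearrangement of $|S_f|$. By (H3) it is square integrable.

**Lemma 4.** *There are $c,C>0$ such that, for all small $\Lambda$ and all $0<\epsilon<1$,*

$$|\Lambda|\int_\epsilon^1R(\xi)\frac{d\xi}\xi\le c\quad\Longrightarrow\quad D(\Lambda)\le C\Lambda^2\int_0^\epsilon R(\xi)^2d\xi.\tag{15}$$

*In particular, $D(\Lambda)=o(\Lambda^2)$.*

*Proof.* Let $u\ge0$ be a polynomial on $J$ and put $v=\chi u$. Lemma 1(i) gives $\varrho[u-v]\ge0$. On the support of $\chi$, the first three terms of Eq. (11) have a real part close to $2\sin^2\theta$, which is bounded below there. Hence

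$$-\varrho[u]\le-\varrho[v]\le-c_0\langle v\rangle+|\Lambda|\,|(f,v)|\tag{16}$$

for some $c_0>0$.

If $|S_v(x,x')|>t$, then $v(x)$ or $v(x')$ exceeds $t|x-x'|$. Also, $\alpha([x-\ell,x+\ell])\le C\ell$ for all $\ell>0$ when $x$ lies in the support of $\chi$. Since $\omega\le2r^2\alpha\otimes\alpha$, Fubini's theorem gives

$$\omega\{|S_v|>t\}\le C\langle v\rangle/t.\tag{17}$$

This is a weighted version of a known weak-type bound for difference quotients; see Sec. 2 of Ref. [13].

For large $t$ the set $\{|S_f|>t\}$ lies in $K^2$, so its $\omega$-measure is at most $C_1n(t)$. We may take $C_1\ge\omega(J^2)$. The decreasing rearrangements with respect to $\omega$ then satisfy

$$S_f^*(C_1\xi)\le CR(\xi),\qquad S_v^*(C_1\xi)\le C\langle v\rangle/\xi,\qquad 0<\xi\le1.$$

By Eq. (8) and the Hardy–Littlewood inequality, $|(f,v)|\le\int S_f^*S_v^*$. We use the Cauchy–Schwarz inequality for $\xi<\epsilon$ and the pointwise bounds for $\xi>\epsilon$:

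$$|(f,v)|\le C\|v\|\Big(\int_0^\epsilon R^2d\xi\Big)^{1/2}+C\langle v\rangle\int_\epsilon^1R\,\frac{d\xi}\xi.\tag{18}$$

It remains to bound $\|v\|$. The function $\tilde u=u-u_0$ has $\langle\tilde u^2\rangle\le\|u\|^2$. The identity $S_{\chi\tilde u}=\chi(x)S_u+\tilde u(x')S_\chi$ then gives $\|\chi\tilde u\|\le C\|u\|$. Moreover, $0\le u_0\langle\chi\rangle\le\langle v\rangle+\|u\|$. Therefore $\|v\|\le C(\|u\|+\langle v\rangle)$.

Insert these estimates into Eq. (16). If $\Lambda$ and the constant $c$ in Eq. (15) are small, all terms proportional to $\langle v\rangle$ are absorbed by $-c_0\langle v\rangle$. What remains is

$$-\varrho[u]\le C|\Lambda|\Big(\int_0^\epsilon R^2d\xi\Big)^{1/2}\|u\|,$$

and Lemma 3 proves Eq. (15). The last claim follows by letting first $\Lambda\to0$ and then $\epsilon\to0$. ∎

### B. Lower bound on the cost

Let $U(x+iy)$ be the Poisson integral of $\chi f$ in the upper half-plane $\mathbb C_+$. It does not depend on $\Lambda$. It satisfies $|\nabla U|\le C/y$ everywhere and $|\nabla U|=O(|z|^{-2})$ at infinity. By (H3) and Douglas's formula, $\nabla U\in L^2(\mathbb C_+)$. Since $\chi f$ is smooth off $K$, the gradient is bounded outside the box $Q=K'\times(0,1]$. Put

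$$\mathcal N_\pm(t)=\operatorname{area}\{z\in\mathbb C_+:\pm U_y>t\},\qquad\mathcal N=\mathcal N_++\mathcal N_-.$$

**Lemma 5.** *For small $\lambda>0$ one has $D(\pm\lambda)\ge c\,\mathcal N_\pm(C/\lambda)$. If $\pm U_y$ is bounded above, then $D(\pm\lambda)=0$ for small $\lambda>0$.*

*Proof.* For any probability measure on $J$, the function $T_\mu=1+2\sum_{k\ge1}M_k\zeta^k$ has a positive real part in the unit disc. By orthogonality,

$$\iint_{|\zeta|<1}[\operatorname{Re}(T_\mu-T)]^2\,d^2\zeta=2\pi\sum_{k\ge1}\frac{(M_k+kV_k/2)^2}{k+1}.$$

Lemma 2 therefore gives

$$D(\Lambda)\ge\frac1{2\pi}\operatorname{area}\{|\zeta|<1:\operatorname{Re}T\le-1\}.\tag{19}$$

Next we relate $T$ to $U$. Regard $H=\operatorname{Re}\hat f$ as a function of $z\in\mathbb C_+$. The harmonic function $H-U$ is bounded uniformly in $\Lambda$ and vanishes on a real neighborhood of $K'$. By Schwarz reflection, $|\nabla(H-U)|\le C$ on $Q$. Furthermore,

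$$\zeta\hat f'(\zeta)=-\sqrt{(z-a)(z-b)}\,(H_x-iH_y),$$

and on $Q$ the square root equals $i\sqrt{(x-a)(b-x)}+O(y)$. The error $O(y)$ multiplies a gradient of size $O(1/y)$. Equation (11) thus becomes

$$\operatorname{Re}T=\operatorname{Re}(1-\zeta^2)-\Lambda\sqrt{(x-a)(b-x)}\;U_y+O(\Lambda),\qquad z\in Q.\tag{20}$$

On $Q$ the quantities $\operatorname{Re}(1-\zeta^2)$, $\sqrt{(x-a)(b-x)}$ and $|d\zeta/dz|$ all lie between positive constants.

Take $\Lambda=\pm\lambda$. For large $C$ and small $\lambda$, the set $\{\pm U_y>C/\lambda\}$ lies in $Q$, and $\operatorname{Re}T\le-1$ on it. Equation (19) gives the first claim.

If $\pm U_y$ is bounded above, then $\operatorname{Re}T>0$ on $Q$ and on its mirror image. Together with Lemma 1(i) and Eq. (12), this gives $\varrho[u]\ge0$ for all $u\ge0$. Lemma 3 then applies with $\Theta=0$. ∎

To pass from $U_y$ back to chords we use a linear form of Gagliardo's trace inequality [14].

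**Lemma 6.** *There is a linear operator $\mathcal L$, bounded from $L^q(\mathbb C_+)$ to $L^q(\mathbb R^2)$ for every $1<q<\infty$, such that $\mathcal LU_y=S_{\chi f}$.*

*Proof.* Let $\mathcal B$ be the Bergman projection of $\mathbb C_+$, with kernel $-\pi^{-1}(z-\bar z')^{-2}$. It is bounded on $L^q$ for $1<q<\infty$, by Schur's test with a small negative power of $y$. It fixes holomorphic $L^2$ functions and annihilates their complex conjugates. Since $U_y+iU_x$ is holomorphic, $U_x=2\operatorname{Im}\mathcal BU_y$.

For $x<x'$ put $\ell=(x'-x)/2$. Integrating $\nabla U$ along the segments from $x$ to $x+\ell+i\ell$ and from there to $x'$ gives

$$S_{\chi f}(x,x')=\frac12\int_0^1\big[(U_x+U_y)(x+s\ell+is\ell)+(U_x-U_y)(x'-s\ell+is\ell)\big]\,ds.$$

This formula, with $U_x$ expressed through $U_y$, defines $\mathcal L$ for $x<x'$, and we extend it symmetrically. For fixed $s$, each argument is a linear function of $(x,x')$ with Jacobian $s/2$. Minkowski's inequality and $\int_0^1s^{-1/q}ds<\infty$ give the bound. They also show that the integral converges absolutely for almost every pair. ∎

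### C. Proof of Theorem 1

We first transfer the bounds from $F$ to $\Psi$. Fix $A\ne\bar A$ close to $\bar A$. The function $\Lambda A-F(\Lambda)-\Psi_1(A)$ is concave in $\Lambda$, and for small $\Lambda$ it equals

$$D(\Lambda)-\big[F_1(\Lambda)-F_1(\Lambda_A)-F_1'(\Lambda_A)(\Lambda-\Lambda_A)\big].$$

The bracket is at least $c(\Lambda-\Lambda_A)^2$. The function is non-negative at $\Lambda_A$. It is negative at $\Lambda_A/2$ and at $2\Lambda_A$, because $D=o(\Lambda^2)$. Its global maximum therefore lies between these two points, and

$$D(\Lambda_A)\le\Psi(A)-\Psi_1(A)\le\sup_{1/2\le s\le2}D(s\Lambda_A).\tag{21}$$

Lemmas 4 and 5 now give, for small $\delta$,

$$\Delta(\delta)\le C\delta^2\int_0^\epsilon R^2d\xi\qquad\text{whenever}\qquad\delta\int_\epsilon^1R\,\frac{d\xi}\xi\le c,\tag{22}$$

$$\Delta_\pm(\delta)\ge c\,\mathcal N_\pm(C/\delta).\tag{23}$$

Fix $q>2$. There are four implications to prove.

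*From $n=O(t^{-q})$ to $\Delta=O(\delta^q)$.* Here $R\le C\xi^{-1/q}$. The condition in Eq. (22) holds for $\epsilon=(C_2\delta)^q$ with a large constant $C_2$. Hence $\Delta\le C\delta^2\epsilon^{1-2/q}=O(\delta^q)$.

*From $\Delta=O(\delta^q)$ to $n=O(t^{-q})$.* Equation (23) and $U_y\in L^2$ give $\mathcal N(t)\le Ct^{-q}$ for $t\ge1$. For large $t$, the set defining $n(t)$ lies in $K^2$, where $S_f=S_{\chi f}$. Fix $0<\kappa\le1$ and split $U_y$ at the level $\kappa t$. Apply Lemma 6 to the two parts, with exponents $2$ and $q+1$, and use Chebyshev's inequality:

$$n(t)\le\frac C{t^2}\iint_{|U_y|>\kappa t}U_y^2+\frac C{t^{q+1}}\iint_{|U_y|\le\kappa t}|U_y|^{q+1}.$$

For $\kappa t\ge1$ the second integral is at most $C\kappa t$. Splitting the first at the level $t/\kappa$ bounds it by $(t/\kappa)^2\mathcal N(\kappa t)+C(t/\kappa)^{2-q}$. Thus, with $C$ independent of $\kappa$,

$$n(t)\le C\kappa^{-2}\mathcal N(\kappa t)+C(\kappa+\kappa^{q-2})\,t^{-q}.\tag{24}$$

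The choice $\kappa=1$ gives the claim.

*From $n\asymp t^{-q}$ to $\Delta\asymp\delta^q$.* The upper bound on $\Delta$ is already proved, so Eq. (24) applies. For a small fixed $\kappa$ its last term is at most $n(t)/2$. Hence $\mathcal N(\kappa t)\ge ct^{-q}$ for large $t$, and Eq. (23) gives $\Delta\ge c\delta^q$.

*From $\Delta\asymp\delta^q$ to $n\asymp t^{-q}$.* We already know that $R\le C\xi^{-1/q}$. Equation (22) with $\epsilon=(C_2\delta)^q$ gives $\int_0^\epsilon R^2d\xi\ge c\epsilon^{1-2/q}$ for all small $\epsilon$. For a small fixed $\kappa$, the range $\xi<\kappa\epsilon$ contributes at most half of this lower bound. Since $R$ is non-increasing, $R(\kappa\epsilon)\ge c\epsilon^{-1/q}$. This means that $n(t)\ge ct^{-q}$ for large $t$.

This proves Eq. (5). Both sides of Eq. (4) are at least $2$, and its right-hand side equals $\sup\{q:n=O(t^{-q})\}$. Equation (4) follows. ∎

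## IV. Lowest possible order and extremal statistics

Subsections A–C prove Theorem 2. If $f$ is Hölder continuous with exponent $m<1$, then $|S_f|>t$ forces

$$|x-x'|<\ell_t\equiv Ct^{-1/(1-m)}.\tag{25}$$

### A. Bounded variation: the devil's staircase

For $\ell>0$ we have $\int|f(x+\ell)-f(x)|\,dx\le\ell\operatorname{Var}_If$, where the integral is over $x,x+\ell\in I$ and $\operatorname{Var}_If$ is the total variation. The set of $x$ with $|S_f(x,x+\ell)|>t$ therefore has length at most $t^{-1}\operatorname{Var}_If$. Integrating over $\ell<\ell_t$ gives

$$n(t)\le2\ell_t\,t^{-1}\operatorname{Var}_If=O\big(t^{-1-1/(1-m)}\big).\tag{26}$$

In particular, (H3) is automatic in this class. Theorem 1 gives the upper bound on $\Delta$ in part (a).

For the extremal example, start from $[-1,1]$. Repeatedly replace each interval by its two end subintervals of relative length $2^{-1/m}$. Generation $j$ consists of $2^j$ intervals of length $d_j=2\cdot2^{-j/m}$. Give each of them mass $2^{-j}$, and let $f$ be the distribution function of the limiting Cantor measure.

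This $f$ is monotone and is constant near $\pm\sqrt2$. It is Hölder continuous with exponent $m$, because an interval of length $d_j$ meets at most two intervals of generation $j$. So it belongs to class (a).

Each interval of generation $j$ contains four intervals of generation $j+2$. Take $x$ in the first of them and $x'$ in the last. Then

$$S_f(x,x')\ge2^{-j-1}/d_j\asymp d_j^{\,m-1}.$$

Such pairs occupy a total area $2^jd_{j+2}^2\asymp d_j^{\,2-m}$. The $d_j$ form a geometric sequence, so $n(t)\ge ct^{-(2-m)/(1-m)}$ for all large $t$. This matches Eq. (26), and Theorem 1 gives $\Delta\asymp\delta^{1+1/(1-m)}$.

Finally, $f(-x)=1-f(x)$. Both $\Psi$ and $\Psi_1$ are therefore symmetric about $\bar A=1/2$, and $\Delta_+=\Delta_-$.

### B. Unbounded variation: the Weierstrass function

Equation (25) alone gives $n=O(t^{-1/(1-m)})$. For $m>1/2$ the exponent exceeds $2$, so (H3) is automatic and Theorem 1 gives the upper bound in part (b).

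For the example, let $f$ equal

$$\sum_{j\ge0}2^{-mj}\cos(2^{j+1}\pi x)$$

times a smooth cutoff that is $1$ on $[-1,1]$ and is supported in the interior of $I$. Splitting the sum at $2^j\approx1/\ell$ shows that $|f(x+\ell)-f(x)|\le C\ell^m$. For $0<\ell\le1/2$, Parseval's identity gives

$$\int_{-1}^0|f(x+\ell)-f(x)|^2dx=2\sum_{j\ge0}2^{-2mj}\sin^2(2^j\pi\ell)\ge c\ell^{2m}.$$

Together, these bounds show that $|f(x+\ell)-f(x)|\ge c\ell^m$ on a set of $x$ of length at least $c$. Integrating over $\ell<ct^{-1/(1-m)}$ yields $n\asymp t^{-1/(1-m)}$. Hence $\Delta\asymp\delta^{1/(1-m)}$.

### C. $m=1$

For Lipschitz $f$ the function $R$ is bounded. We may take $\epsilon=e^{-c/\delta}$ in Eq. (22), which gives the upper bound in part (c).

For $f=|x|$, the harmonic function $x-(2/\pi)\operatorname{Im}(z\ln z)$ has the same boundary values as $U$ near the origin. By reflection, the difference is smooth there. Thus $U_y=-(2/\pi)\ln|z|+O(1)$ and $\mathcal N_+(t)\ge ce^{-\pi t}$. Equation (23) gives $\Delta_+\ge e^{-C/\delta}$, which completes the proof of Theorem 2. ∎

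Up to the constant in the exponent, this confirms the essential singularity fitted numerically in Ref. [9].

### D. Multifractal statistics

Let $f$ be admissible and non-decreasing on $I$, and let $\nu$ be the measure $df$ on $I$. For $q\ge1$ define

$$Z_j(q)=\sum_{i\in\mathbb Z}\nu\big([i2^{-j},(i+1)2^{-j}]\big)^q,\qquad\tau(q)=\liminf_{j\to\infty}\frac{\ln Z_j(q)}{\ln2^{-j}}.$$

**Corollary.** *For such $f$, the order $p$ is the unique root of*

$$\tau(p)=p-2,\tag{27}$$

*and $p=\infty$ if there is no root.*

*Proof.* A pair with $2^{-j-1}<|x-x'|\le2^{-j}$ lies within two adjacent dyadic intervals of length $2^{-j}$. Such pairs contribute at most $C2^{j(q-2)}Z_j(q)$ to $\iint|S_f|^q$.

Conversely, take $x$ and $x'$ in the two neighbors of a dyadic interval $E$ of length $2^{-j}$. These pairs contribute at least $c2^{j(q-2)}\nu(E)^q$, and each pair is counted a bounded number of times. The few intervals whose neighbors leave $I$ have $\nu(E)=O(2^{-j})$, so their terms are summable.

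Hence $S_f\in L^q(I^2)$ exactly when $\sum_j2^{j(q-2)}Z_j(q)<\infty$. The series converges if $\tau(q)>q-2$ and diverges if $\tau(q)<q-2$. The function $\tau(q)-q+2$ is finite and concave, and it equals $1$ at $q=1$. It is therefore either always positive or changes sign at a unique root. Equation (4) finishes the proof. ∎

For the binomial measure on $[0,1]$ with unequal weights $w$ and $1-w$, Eq. (27) reads $(2w)^p+(2-2w)^p=4$. For example, $w=1/4$ gives $p\simeq3.36$.

### E. Isolated cusps

Let $f=|x|^m$ or $f=\max(x,0)^m$, with $0<m<1$. Then $S_f$ is homogeneous of degree $m-1$, and $|S_f|\le\max(|x|,|x'|)^{m-1}$. The set $\{|S_f|>1\}$ is bounded, so for large $t$ the area $n(t)$ is a positive constant times $t^{-2/(1-m)}$. Theorem 1 gives

$$\Delta\asymp\delta^{2/(1-m)}.\tag{28}$$

Near the origin, write $z=|z|e^{i\phi}$ with $0<\phi<\pi$. Up to a smooth function, $U$ equals

$$|z|^m\,\frac{\cos[m(\phi-\pi/2)]}{\cos(\pi m/2)}\qquad\text{or}\qquad|z|^m\,\frac{\sin[m(\pi-\phi)]}{\sin\pi m},$$

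respectively. The $y$-derivatives of these two expressions are

$$m|z|^{m-1}\frac{\cos[(1-m)(\phi-\pi/2)]}{\cos(\pi m/2)}\qquad\text{and}\qquad-m|z|^{m-1}\frac{\cos[\pi m+(1-m)\phi]}{\sin\pi m}.$$

The first is always positive. The second is non-negative when $m\ge1/2$. In these cases $U_y$ is bounded below, so Lemma 5 and Eq. (21) give $\Delta_-=0$ for small $\delta$.

With $m=1-2/q$, this proves the second assertion of Theorem 3. The exponent $1/2$ also delimits the power-law walls treated at the spectral edge in Ref. [6].

## V. Monotone statistics: the fourth-order threshold

We now prove the first assertion of Theorem 3. Replacing $f$ by $-f$ if necessary, we may assume that $f$ is non-decreasing on $I$. The substitution $f(x)\to-f(-x)$ preserves this property and exchanges $p_+$ and $p_-$. It is therefore enough to show that

$$p\ge\min(p_+,4).\tag{29}$$

We use the following lemma, which is proved in the Appendix. Here $h^\pm=\max(\pm h,0)$.

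**Lemma 7.** *Let $1<s<2$. Let $h$ be harmonic in $\mathbb C_+$, bounded on every half-plane $y\ge y_0>0$, and $O(|z|^{-2})$ at infinity. If $h^-\in L^s(\mathbb C_+)$, then $h\in L^s(\mathbb C_+)$.*

Since $p\ge2$, we may assume that $p_+>2$. Fix $2<q<\min(p_+,4)$. Equation (23) gives $\mathcal N_+(t)=O(t^{-q'})$ for some $q'>q$. Together with $U_y\in L^2$, this implies $U_y^+\in L^q(\mathbb C_+)$. We have to show that all of $U_y$ is in $L^q$.

Monotonicity gives $(\chi f)'\ge-C$ in the sense of distributions, so $U_x$ is bounded below. For a large constant $C_0$, the holomorphic function

$$\Phi=C_0+U_x-iU_y$$

has $\operatorname{Re}\Phi\ge1$. As in the classical proofs of the conjugate function inequalities of Kolmogorov and M. Riesz, we take a fractional power. Choose $q/2<\gamma<2$, and put $s=q/\gamma\in(1,2)$ and

$$h=\operatorname{Re}\big[(e^{-i\pi/4}\Phi)^\gamma\big]-C_0^\gamma\cos(\pi\gamma/4).$$

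This function is harmonic, bounded on every half-plane $y\ge y_0>0$, and $O(|z|^{-2})$ at infinity.

Choose $\kappa>0$ with $\gamma(\pi/4+\kappa)<\pi/2$. Where $\arg\Phi\ge-\kappa$, the first term of $h$ is at least $c|\Phi|^\gamma$. Where $\arg\Phi<-\kappa$, we have $|\Phi|\le U_y^+/\sin\kappa$. In both cases,

$$h\ge c|\Phi|^\gamma-C(U_y^+)^\gamma-C.\tag{30}$$

This inequality on bounded sets, and the decay of $h$ at infinity, give $h^-\in L^s(\mathbb C_+)$. By Lemma 7, $h\in L^s(\mathbb C_+)$.

Equation (30) now shows that $\Phi\in L^q(Q)$. Outside $Q$ the function $U_y$ is bounded and square integrable, so $U_y\in L^q(\mathbb C_+)$. Lemma 6 gives $S_f\in L^q(I^2)$, and Theorem 1 gives $p\ge q$. This proves Eq. (29) and Theorem 3. ∎

Monotonicity cannot be dropped: by Sec. IV E, the statistics $|x|^m$ have one-sided transitions of every finite order greater than $2$.

## VI. Summary and discussion

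For admissible statistics, the order of the ground-state transition is the integrability exponent of the chord slope. Among those that are Hölder continuous with exponent $m<1$ and have bounded variation, the lowest order is exactly $1+1/(1-m)$. Without bounded variation it is exactly $1/(1-m)$ for $m>1/2$. Among monotone ones, the lowest order of a one-sided transition is exactly $4$.

The exponents have a simple heuristic reading. The tilt $\Lambda f$ overcomes the semicircle density on the scale $\ell\sim|\Lambda|^{1/(1-m)}$, and restoring non-negativity in one region of this size costs an energy of order $\ell^2$. A cusp has one such region, a devil's staircase has about $\ell^{-m}$, and a Weierstrass function has about $\ell^{-1}$. The total costs $\ell^2$, $\ell^{2-m}$ and $\ell$ reproduce Eq. (28) and parts (a) and (b) of Theorem 2.

Our statements concern the limit $N\to\infty$ followed by $\delta\to0$. The simulations used in Ref. [9] to test the exponent were performed at $N=10$ with a fitted prefactor, so they need not resolve this limit.

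We have not determined amplitudes. For the staircase, discrete scale invariance suggests a log-periodic one. Our theorems also do not cover singularities at the spectral edges, statistics with infinite limiting variance, or transitions away from the ground state, such as those of $|x|^m$ with $1<m<2$. It would be interesting to find the analogue of Eq. (4) for Riesz gases.

## Appendix. Proof of Lemma 7

Let $P_y(x)=y/[\pi(x^2+y^2)]$ be the Poisson kernel, and let $\|\cdot\|_s$ be the norm of $L^s(\mathbb R)$. We first show that, for $\varphi\ge0$ and $\lambda\ge1$,

$$\|P_y*\varphi\|_s\le C\lambda^{1-1/s}\,\|P_{\lambda y}*\varphi\|_s,\tag{A1}$$

where $C$ depends only on $s$.

Put $\ell=\lambda y$. For $|x|>\ell$ we have $P_y(x)\le2P_\ell(x)$, so this part of the kernel satisfies Eq. (A1). For the part $|x|\le\ell$, divide the line into intervals of length $\ell$, and let $\varphi_j$ be the integral of $\varphi$ over the $j$th interval. The convolution with the $j$th piece of $\varphi$ has norm at most $\|P_y\|_s\,\varphi_j=Cy^{1/s-1}\varphi_j$. At almost every point at most three of these convolutions are nonzero. Their sum therefore has norm at most

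$$Cy^{1/s-1}\Big(\sum_j\varphi_j^s\Big)^{1/s}.$$

On the $j$th interval $P_\ell*\varphi\ge\varphi_j/(2\pi\ell)$. Hence $(\sum_j\varphi_j^s)^{1/s}\le C\ell^{1-1/s}\|P_\ell*\varphi\|_s$, and Eq. (A1) follows.

Now put $X(y)=\|h(\cdot+iy)\|_s$ and $Y(y)=\|h^-(\cdot+iy)\|_s$. Above any horizontal line in $\mathbb C_+$, the function $h$ is the Poisson integral of its values on that line. Apply Eq. (A1) to $\varphi=h^+(\cdot+iy)$ and use $h^+=h+h^-$:

$$X(2y)\le C\lambda^{1-1/s}\big[X((\lambda+1)y)+Y(y)\big]+Y(y).$$

Take the $L^s$ norm over $y>y_0$. Since $\lambda+1\ge2$, we obtain

$$\|X\|_{L^s(2y_0,\infty)}\le C\lambda^{1-2/s}\,\|X\|_{L^s(2y_0,\infty)}+C\lambda\,\|h^-\|_{L^s(\mathbb C_+)}.$$

The left-hand side is finite by the boundedness and decay of $h$. Because $s<2$, we can fix $\lambda$ so that $C\lambda^{1-2/s}\le1/2$. Absorbing the first term and letting $y_0\to0$ gives $\|h\|_{L^s(\mathbb C_+)}\le C\|h^-\|_{L^s(\mathbb C_+)}$. ∎
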